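\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\MMV}{\mathrm{MMV}}
\newcommand{\dd}{\mathsf d}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill$\Box$}

\begin{document}
\title{Sharp stability of the coincidence between monotone and classical mean-variance problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This paper determines how far a small background risk can separate the optimal values of the monotone mean-variance (MMV) and the classical mean-variance (MV) problems. The market is Brownian, with bounded random coefficients, a deterministic interest rate and a convex cone constraint, and the integral of the squared market price of risk is at most $L$. Over all such markets and all background risks of $L^q$ norm at most $\eps$, where $2<q\le\infty$, the supremum of the gap has, as $\eps\to0$, the exact order
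\[
\big[\eps\,(\log(1/\eps))^{1-2/q}\big]^{s},\qquad 1-\frac2s=\Big(1-\frac2q\Big)e^{-L/2}.
\]
In a fixed market that is incomplete or constrained, we express the power of $\eps$ through the negative moments of the worst-case density. For nonnegative initial wealth, a small random perturbation of the interest rate has the same worst-case order as a bounded background risk.

\smallskip
\noindent\textbf{Key words.} monotone mean-variance, background risk, cone constraints, random coefficients, Bellman function

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020)} 91G10, 91B16, 93E20, 60G44

\section{Introduction}

The mean-variance (MV) criterion may rank a smaller payoff above a larger one. Maccheroni et al.\ \cite{MMRT} remove this defect by a minimal modification, the monotone mean-variance (MMV) criterion. When prices are continuous, the modification turns out to leave the optimal portfolio and the optimal value unchanged. Trybu{\l}a and Zawisza \cite{TZ} find this in a factor model, and Strub and Li \cite{SL} for general continuous prices; see also \v{C}ern\'y \cite{Cerny}. Under cone constraints, Shen and Zou \cite{SZ} treat deterministic coefficients, and Hu, Shi and Xu \cite{HSX} treat random ones. Du and Strub \cite{DuS} allow more general constraints. For independent returns with jumps, \v{C}ern\'y, Ruf and Schweizer \cite{CRS} give necessary and sufficient conditions for coincidence. In these results, all randomness in the investor's wealth comes from trading. An income, a liability or another background risk can break the coincidence. Background risk under MMV preferences has been studied for insurance design in \cite{Ins}, but we know of no published result on the size of the resulting gap in a dynamic market.

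Our aim is to measure this gap in the model of \cite{HSX}. It bounds what an MMV investor loses by holding the Markowitz portfolio, so it tells whether the coincidence can be relied on when its assumptions hold only approximately. Let $L$ bound the mean-variance tradeoff $\int_0^T|\phi_t|^2dt$, where $\phi$ is the market price of risk. For background risks bounded by a small $\eps$, Theorem \ref{main} shows that the worst gap over all such markets lies between two constant multiples of
\[
\big(\eps\log(1/\eps)\big)^{p},\qquad p=\frac{2}{1-e^{-L/2}}.
\]
It also gives the exact order for risks that are small in $L^q$, $q>2$. The lower bound already holds with one stock, one Brownian motion and a ban on short selling, with a drift that depends on $\eps$. Theorem \ref{fixed} finds the power of $\eps$ in each fixed market that is incomplete or constrained. It reveals a difference between the models of \cite{SZ} and \cite{HSX}. With deterministic coefficients, a risk bounded by $\eps$ opens a gap smaller than every power of $\eps$. With random coefficients, the power can be exactly $p$. For a Sharpe ratio bounded by $1/2$ per year, $p$ is about $17$ over one year and about $2.8$ over ten. Theorem \ref{rate} concerns random interest rates, a case left open in \cite{HSX}. It gives the same worst-case order for a small random perturbation of the rate, provided initial wealth is nonnegative.

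We reduce the gap to the probability that the MV pricing density comes close to zero. The main work is to find the largest value of this probability up to a constant factor, by a corrected Bellman function and a matching construction. Several ideas are borrowed. Stopping a signed density at zero goes back to Delbaen and Schachermayer \cite{DS}, and the change of measure in Theorem \ref{weighted} to Gouri\'eroux, Laurent and Pham \cite{GLP}. Separately concave functions and zigzag martingales are Burkholder's method \cite{Bu}. With $K=e^{L/2}$, the number $p=2K/(K-1)$ is Astala's exponent for quasiconformal maps \cite{As}, and the construction in Lemma \ref{stair} is a martingale form of the staircase laminates of Faraco \cite{Fa}. Reverse H\"older and Muckenhoupt conditions for optimal densities are studied in \cite{DMSSS,KW}.

Section \ref{fm} describes the model, and Section \ref{pairs} derives the optimality system of the MV problem. Section \ref{heur} explains the exponents informally. Sections \ref{ver} and \ref{ext} contain the upper and lower probability estimates. Section \ref{comp} compares the two problems, and Section \ref{concl} lists some remaining questions.

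\section{Problem formulation}\label{fm}

Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\F_t)$. All random variables are $\F_T$-measurable. We write $\E_t=\E[\,\cdot\,|\F_t]$, $\|\cdot\|_q$ for the $L^q$ norm, and a prime for transposition. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

There are $m\le n$ stocks. Their excess return vector $\mu$ and their $m\times n$ volatility matrix $\sigma$ are bounded and predictable, and $\sigma\sigma'$ is uniformly positive definite. Put $\phi=\sigma'(\sigma\sigma')^{-1}\mu$. Given a closed convex cone $\Gamma\subseteq\R^m$, let $\Pi$ be the set of $\Gamma$-valued predictable $\pi$ with $\E\int_0^T|\pi|^2dt<\infty$. Write $\C_t=\sigma_t'\Gamma$ and $\C_t^\circ=\{v: u'v\le0\text{ for all }u\in\C_t\}$.

Since $\Gamma$ is a cone, a bounded deterministic interest rate is removed by measuring all amounts in time-$T$ money. We do so, and the wealth process becomes
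\[
X^\pi_t=x+G_t^\pi,\qquad G^\pi_t=\int_0^t\pi'\sigma(\phi\,ds+dW).
\]
For $L>0$, let $\mathfrak M_L$ be the class of all markets $(m,n,\mu,\sigma,\Gamma)$ as above with
\[
\int_0^T|\phi_t|^2dt\le L\quad\text{a.s.}
\]
Every market of \cite{HSX} belongs to some $\mathfrak M_L$. The unspent tradeoff is $L_t=L-\int_0^t|\phi|^2ds$.

Fix a risk aversion $\theta>0$. For $X\in L^2$, set
\[
\MV(X)=\E X-\frac\theta2\mathrm{Var}(X),\qquad
\MMV(X)=\inf\Big\{\E[NX]+\frac{\E N^2-1}{2\theta}\Big\},
\]
where the infimum is over $N\in L^2$ with $N\ge0$ and $\E N=1$. Restricting it to $N>0$, as in \cite{HSX}, gives the same value. A background risk is a variable $H\in L^2$. We study
\[
\G(H)=\sup_{\pi\in\Pi}\MMV(X^\pi_T+H)-\sup_{\pi\in\Pi}\MV(X^\pi_T+H),
\qquad \G_q(\eps)=\sup_{\|H\|_q\le\eps}\G(H).
\]
By \cite{HSX}, $\G(0)=0$. Since $\MMV\ge\MV$, the gap is nonnegative, and an MV optimal portfolio is within $\G(H)$ of the MMV optimal value.

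The gap does not depend on $x$. It equals $\theta^{-1}$ times the gap of $\theta H$ at risk aversion one, so \emph{we take $\theta=1$ in all lemmas and proofs}. Put $N_X=1-(X-\E X)$. Completing the square gives
\begin{equation}\label{square}
\E[NX]+\tfrac12(\E N^2-1)=\MV(X)+\tfrac12\|N-N_X\|_2^2\qquad\text{whenever }\E N=1.
\end{equation}
In particular,
\begin{equation}\label{neg}
\MMV(X)\ge\MV(X)+\tfrac12\E[(N_X^-)^2].
\end{equation}
For $\ell>0$, define
\[
\alpha(\ell)=\frac{2}{e^{\ell/2}-1},\qquad p(\ell)=\alpha(\ell)+2.
\]
Unless stated otherwise, $\alpha=\alpha(L)$, $p=p(L)$ and $K=e^{L/2}$.

\section{The MV problem with background risk}\label{pairs}

Fix a market in $\mathfrak M_L$.

\begin{definition}
A dual process is a square integrable martingale $N$ with
\[
dN=(V-N\phi)'dW,\qquad V\in\C^\circ.
\]
A conjugate pair $(D,N)$ consists of a dual process $N$ and a process $D=D_0-G^\pi$, $\pi\in\Pi$, such that $U:=\sigma'\pi$ satisfies $U'V=0$.
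\end{definition}

For any dual process and any $\pi\in\Pi$, the product $NG^\pi$ has drift $\pi'\sigma V\le0$ and an integrable supremum. Hence, for conjugate pairs $(D,N)$ and $(\tilde D,\tilde N)$,
\begin{equation}\label{mart}
\begin{gathered}
DN\text{ is a martingale},\qquad D\tilde N\text{ is a submartingale},\\
(D-\tilde D)(N-\tilde N)\text{ is a supermartingale}.
\end{gathered}
\end{equation}
The process $Z=\mathcal E(-\int\phi'dW)$ is dual with $V=0$, and $\E_t[(Z_T/Z_t)^2]\le e^{L_t}$.

\begin{lemma}\label{exist}
For $H\in L^2$, the MV problem has an optimal portfolio $\pi$. There is a conjugate pair with $D=D_0-G^\pi$, $N_0=1$ and $N_T=D_T-H$. Moreover,
\begin{equation}\label{gapbound}
\G(H)\le\tfrac12\E\big[H^2;\ \min_{t\le T}N_t\le0\big].
\end{equation}
\end{lemma}
\pf
The standard estimate for linear backward equations gives $\E\int_0^T|\sigma'\pi|^2dt\le C\|G_T^\pi\|_2^2$. Thus the terminal gains form a closed convex cone in $L^2$. Since $\E[Z_TG^\pi_T]=0$, we have $|\E G_T^\pi|\le K\,\mathrm{Var}(G_T^\pi)^{1/2}$. The MV objective is therefore continuous, concave and coercive on this cone, and has a maximizer $\pi$.

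Let $X=G^\pi_T+H$ and $N_t=\E_t N_X$, and define $V$ by $dN=(V-N\phi)'dW$. The first-order condition is
\[
\E[N_TG_T^{\tilde\pi}]=\E\int_0^T\tilde\pi'\sigma V\,dt\le0\qquad(\tilde\pi\in\Pi),
\]
with equality at $\pi$. Taking $\sigma'\tilde\pi$ to be the projection of $V$ onto $\C$ gives $V\in\C^\circ$. Then $U'V=0$. We set $D_0=1+\E X$.

Let $\tilde N$ be $N$ stopped at its first zero, and let $A=\{\min N\le0\}$. Then $\tilde N\ge0$, and $(D,\tilde N)$ is conjugate. So $\E[\tilde N_TG_T^{\tilde\pi}]\le0=\E[\tilde N_TG^\pi_T]$ for all $\tilde\pi\in\Pi$. Using $\tilde N_T$ in the definition of $\MMV$ and applying \eqref{square}, we get
\[
\G(H)\le\tfrac12\|\tilde N_T-N_T\|_2^2=\tfrac12\E[N_T^2;A].
\]
Optional stopping of $DN$ yields $\E[N_T(N_T+H);A]=0$. Hence $\E[N_T^2;A]\le\E[H^2;A]$.
\eof

\medskip
Denote the pair for $H=0$ by $(D^0,\Lambda)$. By \eqref{mart}, any conjugate pair with $N_0=1$ and $D_T=N_T$ has $N=\Lambda$. In \cite{HSX}, $\Lambda$ is the density process of the worst-case measure, and the ratio $Y$ below is the solution of their backward equation.

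\begin{lemma}\label{sector}
We have $\Lambda>0$, and $Y:=D^0/\Lambda$ satisfies $1\le Y_t\le e^{L_t}$. Let $(D,N)$ be any conjugate pair, and put $H=D_T-N_T$ and $\nu_t=(\E_tH^2)^{1/2}$. Then
\begin{equation}\label{near}
|D_t-Y_tN_t|\le\sqrt{Y_t}\,\nu_t
\end{equation}
whenever $D_t+Y_tN_t\ge0$. This condition holds if $2\sqrt{Y_t}N_t>\nu_t$.
\end{lemma}
\pf
As $D^0\Lambda$ and $D^0Z$ are martingales, $D^0_t\Lambda_t=\E_t\Lambda_T^2$ and $(D^0_t)^2\le e^{L_t}\E_t\Lambda_T^2$. Therefore
\[
\Lambda_t^2\le\E_t\Lambda_T^2\le e^{L_t}\Lambda_t^2.
\]
The continuous martingale $\PP(\Lambda_T\ne0|\F_t)$ thus vanishes where $\Lambda_t=0$. Elsewhere it is at least $e^{-L}$, by the Cauchy--Schwarz inequality. Since $\Lambda_0=1$, it never vanishes. So $\Lambda_T\neq0$ a.s., and the display gives $\Lambda>0$ and the bounds on $Y$.

Apply \eqref{mart} with the pairs $(cD^0,c\Lambda)$, $c\ge0$, and use $z(z+H)\ge-H^2/4$. By continuity, almost surely,
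\[
(D_t-Y_tb)(N_t-b)\ge-\nu_t^2/4\qquad\text{for all }t\text{ and all }b\ge0.
\]
The choice $b=(D_t+Y_tN_t)/(2Y_t)$ gives \eqref{near}. If $N_t>0$ and $D_t+Y_tN_t<0$, the choice $b=0$ gives $Y_tN_t^2\le\nu_t^2/4$. This proves the last claim.
\eof

\section{The exponents: a heuristic derivation}\label{heur}

This section is motivation and is not used in the proofs. If $|H|\le\eps$, Lemma \ref{exist} suggests that the gap is about $\eps^2$ times the probability that $N$ falls to the level $\eps$. By Lemma \ref{sector}, the pair stays until then near the sector $1\le D/N\le e^{L_t}$.

While $\phi=0$, the processes $D$ and $N$ are orthogonal martingales. Start on the ray $D=KN$. Let $D$ either fall by a fraction $\delta$ or rise to the edge $D=K^2N$. Then let $N$ either fall by the same fraction or rise to the edge $N=D$. Both fall with probability about $1-2\delta/(K-1)=1-\alpha\delta$. Repeating this, $N$ reaches $\eps$ with probability about $\eps^\alpha$, which suggests the gap $\eps^p$.

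One can do better by letting $\phi$ be nonzero while $D$ moves. This pushes $N$ down, but it spends tradeoff and narrows the sector for the rest of the descent. Let $t$ be the length of the remaining descent, and spend tradeoff at the rate $2/\gamma^2$. In the units of Lemma \ref{tilt}, the log-probability gains at the rate $2p/\gamma$, at a later cost of $pt/\gamma^2$. The best choice is $\gamma=t$, with net gain $p/t$. Integrating up to $t\asymp\log(1/\eps)$ gives the factor $(\log(1/\eps))^p$.

\section{Verification}\label{ver}

We now show that no market does better than this scheme.

\begin{theorem}[Verification]\label{bell}
Let $0<\ell_-<\ell_+$, $\ell_*\in[\ell_-,\ell_+]$ and $\lambda>0$. Let $(D,N)$ be a conjugate pair, let $\tau_1\le\tau_2\le T$ be stopping times, and put $\ell_t=\ell_*-\int_{\tau_1}^t|\phi|^2ds$. Suppose that on $\{\tau_1<\tau_2\}$, for $t\in[\tau_1,\tau_2]$,
\[
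\ell_t\ge\ell_-,\qquad N_t\ge\lambda,\qquad N_t-\lambda\le D_t\le e^{\ell_t}N_t+\lambda.
\]
Then on that event, with $C$ depending only on $\ell_\pm$,
\[
\PP(N_{\tau_2}=\lambda\,|\,\F_{\tau_1})\le C\Big(\frac{\lambda}{N_{\tau_1}}\Big)^{\alpha(\ell_*)}\Big(1+\log\frac{N_{\tau_1}}\lambda\Big)^{p(\ell_*)}.
\]
\end{theorem}
\pf
In this proof, $\alpha=\alpha(\ell)$ and $p=p(\ell)$ vary with $\ell\in[\ell_-,\ell_+]$. Constants depend only on $\ell_\pm$, and $o(\cdot)$ refers to $y\to\infty$, uniformly in the other variables.

\textbf{Step 1:} A drift condition.
Let $A=4/(e^{\ell_-}-1)$, $\tilde N=N+A\lambda$ and $\tilde D=D+(A+2)\lambda$. Then $\tilde N+\lambda\le\tilde D\le e^\ell\tilde N-\lambda$. Put
\[
y=\log(\tilde N/\lambda),\qquad \xi=\log(\tilde N/\tilde D)\in(-\ell,0),\qquad \dd=\min(\xi+\ell,-\xi).
\]
The shift ensures that
\begin{equation}\label{dist}
\dd\ge ce^{-y}.
\end{equation}
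We work in the region where \eqref{dist} holds and $y\ge y_0$, for a large constant $y_0$.

Let $\eta=(V-N\phi)/\tilde N$, $u=U/\tilde D$ and $\vartheta=Ae^{-y}$. Then $u'\eta=-(1-\vartheta)u'\phi$, and
\[
dy=\eta'dW-\tfrac12|\eta|^2dt,\qquad
d\xi=(\eta+u)'dW+\big(u'\phi+\tfrac12|u|^2-\tfrac12|\eta|^2\big)dt.
\]
For a function $\Theta(y,\xi,\ell)$, write $S=\Theta_\xi$ and $R=\Theta_y$. By It\^o's formula, the drift of $e^\Theta$ is $e^\Theta$ times
\[
-\tfrac12\beta_1|\eta|^2-\tfrac12\beta|u|^2-(\beta+J)u'\eta-\Theta_\ell|\phi|^2,
\]
where
\begin{align*}
\beta&=-(S_\xi+S^2+S),\\
\beta_1&=-\big(S_\xi+(S+R)^2-(S+R)+2S_y+R_y\big),\\
J&=S\big(1-R+(1-\vartheta)^{-1}\big)-S_y.
\end{align*}
Since $|u'\eta|\le|u|\min(|\eta|,|\phi|)$, the drift is nonpositive if $\beta,\beta_1,\Theta_\ell\ge0$ and $(\beta+J)^2\le\beta(\beta_1+2\Theta_\ell)$. Expanding $\beta_1-\beta-2J$, we rewrite the last condition as
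\begin{equation}\label{cond}
J^2\le\beta\Big(2\Theta_\ell-\frac{2S}{1-\vartheta}-R^2+R-R_y\Big).
\end{equation}

\textbf{Step 2:} The function $\Theta$.
Call $\xi\le-\ell/2$ the left half and $\xi>-\ell/2$ the right half. Define
\[
g=\begin{cases}1-e^{-\xi-\ell}&\text{on the left},\\ e^{\alpha(\xi+\ell/2)}(1-e^\xi)&\text{on the right},\end{cases}
\qquad \psi=\frac{g_\xi}{g},\qquad F=\frac{e^{\dd}}{(e^{\dd}-1)^2}\asymp\dd^{-2}.
\]
On the left, $\psi=(e^\dd-1)^{-1}$ and $F=\psi(\psi+1)$. On the right, $\psi=\alpha-(e^\dd-1)^{-1}$ and $F=(\psi-\alpha)(\psi-\alpha-1)$. On both halves, $\psi_\xi=-F$. At the midpoint, $g$ and $\psi$ are continuous, $\psi=\alpha/2$, and $F$ takes the value $F_0=-d\alpha/d\ell$.

Put $v=\xi/\ell\in(-1,0)$ and $w=y^{1/8}$. Let $\rho=\rho_0+\rho_1$, where
\[
\rho_0=\frac{p^2e^{-\dd}}{2F_0}\mathbf 1_{\{v\le-1/2\}},\qquad
\rho_1=y^{-1/4}+w\big(e^{-\sqrt y\,|v+1/2|}+e^{-\sqrt y\,|v|}\big).
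\]
Because $1-e^{-\ell/2}=2/p$,
\begin{equation}\label{a}
a(y,\ell):=F_0\int_{-\ell}^0\rho\,d\xi=p+O(y^{-1/4}).
\end{equation}
Set $\zeta=-F\int_{-\ell}^\xi\rho$ on the left and $\zeta=F\int_\xi^0\rho-a$ on the right. Then $\zeta$ is continuous at the midpoint, and
\begin{equation}\label{zeta}
\begin{aligned}
\zeta_\xi+(2\psi+1)\zeta&=-F\rho&&\text{on the left},\\
\zeta_\xi+(2\psi-2\alpha-1)(\zeta+a)&=-F\rho&&\text{on the right}.
\end{aligned}
\end{equation}
With $\chi=\int_{-\ell/2}^\xi\zeta$, define
\[
\Theta=-\alpha y+\log g+\frac\chi y+\int_1^y\frac{a(z,\ell)}z\,dz.
\]
This function is $C^1$. The second derivatives used in Step 1 are continuous, except for a locally bounded jump of $\Theta_{\xi\xi}$ at $v=-1/2$. It\^o's formula remains valid, by mollification in $v$, since $\int\mathbf 1_{\{v=-1/2\}}d\langle v\rangle=0$.

\textbf{Step 3:} Estimates of the derivatives.
For $j=0,1,2$, we have $|\partial_y^j\rho|\le Cwy^{-j}$. The same bound holds for $\partial_y^ja$, and
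\[
|\partial_y^j\zeta|\le Cwy^{-j}\dd^{-1},\qquad |\partial_y^j\chi|\le Cwy^{-j}(1+|\log\dd|).
\]
By \eqref{dist}, $1+|\log\dd|\le C\min(y,\dd^{-1})$. Hence
\begin{equation}\label{der}
\begin{gathered}
S=\psi+\frac\zeta y,\qquad R=-\alpha+\frac ay+O\Big(\frac{w}{y^2\dd}\Big),\qquad R=-\alpha+O\Big(\frac wy\Big),\\
S_y=O\Big(\frac w{y^2\dd}\Big),\qquad R_y=O\Big(\frac w{y^2}\Big).
\end{gathered}
\end{equation}
It follows that $J=p\psi+O(w/(y\dd))$, so
\begin{equation}\label{J}
J^2\le p^2\psi^2+CFw/y.
\end{equation}

By \eqref{zeta} and \eqref{der}, $\beta$ on the left and $\beta_1$ on the right are both equal to
\[
\frac{F\rho}y+O\Big(\frac{Fw^2}{y^2}\Big)=\frac Fy\big(\rho_0+(1+o(1))\rho_1\big).
\]
Let $\Delta=\psi-\alpha/2$. It is nonnegative on the left and negative on the right, and $|\Delta|\ge c|v+1/2|/\dd$. We claim that
\[
\beta_1-\beta=2S(1-R)-R^2+R-2S_y-R_y=(2\alpha+2+o(1))\Delta+O(1/y).
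\]
Indeed, for $\dd<\ell/4$ the error in replacing the middle expression by $(2\alpha+2)\Delta$ is $O(w/(y\dd))=o(|\Delta|)$. For $\dd\ge\ell/4$ we have $\zeta=O(1)$ by \eqref{a}, so the error is $O(1/y)$.

Next, $1/y=o(|\Delta|+F\rho_1/y)$. This holds because $\rho_1\ge w/e$ when $|v+1/2|\le y^{-1/2}$, and $|\Delta|\ge cy^{-1/2}$ otherwise. For large $y_0$, we conclude that on both halves
\begin{equation}\label{beta}
\beta_1\ge0,\qquad \beta\ge\frac Fy\Big(\rho_0+\frac{\rho_1}2\Big)+\Delta^-.
\end{equation}

Now differentiate in $\ell$ with $(y,v)$ fixed. The derivatives of $\log g$, $\log F$, $\rho$ and $a$ are bounded, and that of $\chi$ is $O(w(1+|\log\dd|))$. Therefore
\[
\Theta_\ell+vS=F_0y+O(w).
\]
By \eqref{der}, $-C/|v|\le S\le C/(1-|v|)$. So both $\Theta_\ell$ and $\Theta_\ell-S$ are at least $F_0y-Cw>0$. Also $\vartheta S=O(1)$ by \eqref{dist}. Thus \eqref{cond} will follow from
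\begin{equation}\label{cond2}
J^2\le\beta\,(2F_0y-Cw).
\end{equation}

\textbf{Step 4:} Conclusion.
On the left, $2F_0F\rho_0=p^2\psi^2$. By \eqref{beta}, the right side of \eqref{cond2} is at least $p^2\psi^2-CFw/y+cFy^{-1/4}$. Since $w/y=y^{-7/8}$, this exceeds the bound \eqref{J} for large $y$.

On the right, $J^2\le CF$. If $|v|\le y^{-1/2}$ or $|v+1/2|\le y^{-1/2}$, then $y\beta\ge cwF$. Otherwise,
\[
y\beta\ge y|\Delta|\ge cy\,|v|\,|v+1/2|\,F\ge c\sqrt y\,F.
\]
So \eqref{cond2} holds here too for large $y$.

Hence $e^\Theta$ is a positive local supermartingale from $\tau_1$ until $\tau_2$, or until $y$ reaches $y_0$ if that happens first. At $y=y_0$ it is at least $c$, by \eqref{dist}. For $y\ge y_0$ we have $\log g+\chi/y\le C$, since $g\le C\dd$. By \eqref{a}, then, $e^\Theta\le Ce^{-\alpha y}y^p$. Take $y_0>\log(1+A)$, so that $y$ reaches $y_0$ before $N$ reaches $\lambda$. Optional stopping proves the theorem when $y_{\tau_1}>y_0$. When $y_{\tau_1}\le y_0$, it holds by enlarging $C$.
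\eof

\medskip
We return to $\alpha=\alpha(L)$ and $p=p(L)$, and remove the lower bound on the unspent tradeoff.

\begin{corollary}\label{hit}
In a market of $\mathfrak M_L$, let $(D,N)$ be conjugate with $N_0\in[1/2,2]$, and let $0<\lambda<1/4$. Suppose that $N_t\ge\lambda$ and $N_t-\lambda\le D_t\le e^{L_t}N_t+\lambda$ up to a stopping time $\tau\le T$. Then
\[
\PP(N_\tau=\lambda)\le C\lambda^\alpha(\log(1/\lambda))^p,
\]
where $C$ depends only on $L$ and is locally bounded in $L>0$.
\end{corollary}
\pf
Let $\tau_1$ be the minimum of $\tau$ and the first time that $L_t=L/2$. Apply Theorem \ref{bell} from time zero, with $\ell_*=L$ and level $2^j\lambda$, stopping at $\tau_1$ or when $N$ reaches that level. This gives
\[
\PP(N_{\tau_1}\le2^j\lambda)\le C(2^j\lambda)^\alpha(\log(1/\lambda))^p,
\]
a bound that is trivial for $2^j\lambda\ge1/2$. Apply the theorem again on $[\tau_1,\tau]$, with $\ell_*=3L/4$ and $\ell_-=L/4$. For a fixed $\alpha_1\in(\alpha,\alpha(3L/4))$, we get
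\[
\PP(N_\tau=\lambda)\le C\,\E[(\lambda/N_{\tau_1})^{\alpha_1}]\le C\sum_{j\ge1}2^{-j\alpha_1}\PP(N_{\tau_1}\le2^j\lambda).
\]
Summing the geometric series finishes the proof.
\eof

\medskip
For the pair $(D^0,\Lambda)$, this shows that every market in $\mathfrak M_L$ satisfies
\begin{equation}\label{small}
\PP(\Lambda_T\le\lambda)\le C\lambda^\alpha(\log(1/\lambda))^p,\qquad 0<\lambda<1/4.
\end{equation}

\section{Extremal markets}\label{ext}

Fix a constant matrix $\sigma$ and a cone $\Gamma$ such that $\C=\sigma'\Gamma$ is neither $\{0\}$ nor $\R^n$. Choose unit vectors $\mathbf e\in\C$ and $\mathbf f\in\C^\circ$. We construct a bounded process $\phi$ with values in $\R_+\mathbf e$ and set $\mu=\sigma\phi$. Along with it we construct a conjugate pair with $(D_0,N_0)=(K,1)$ and $D_T=N_T$, so that $N=\Lambda$.

The construction is a sequence of moves, each on its own deterministic time slot in $[0,T/2]$. In the two basic moves, $\phi=0$.
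\begin{itemize}
\item In an \emph{$N$-move}, $D$ is constant and $N$ is a martingale ending at one of two prescribed values. It ends at the larger one when the increment of $\mathbf f'W$ exceeds a suitable threshold. Then $U=0$ and $V\in\R_+\mathbf f$.
\item In a \emph{$D$-move}, $N$ is constant and $D$ is a martingale ending at one of two prescribed values. It ends at the smaller one when the increment of $\mathbf e'W$ exceeds a suitable threshold. Then $V=0$ and $U\in\R_+\mathbf e$.
\end{itemize}
A move succeeds if it ends at the smaller value. After the first failure, $D$ and $N$ stay constant and $\phi=0$ until $T/2$.

We will always have $1\le D_{T/2}/N_{T/2}\le e^{L_{T/2}}$. On $(T/2,T]$, set
\[
\phi=\Big(\frac2T\log\frac{D_{T/2}}{N_{T/2}}\Big)^{1/2}\mathbf e,\qquad dN=-N\phi'dW,\qquad D_t=N_te^{|\phi|^2(T-t)}.
\]
Here $U=D\phi$, $V=0$ and $D_T=N_T$, and the market lies in $\mathfrak M_L$. Moreover,
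\begin{equation}\label{half}
\PP(\Lambda_T\le N_{T/2}\,|\,\F_{T/2})\ge1/2.
\end{equation}

\begin{lemma}\label{stair}
There is a market in $\mathfrak M_L$, with the given $\sigma$ and $\Gamma$, in which $\E\Lambda_T^{-b}=\infty$ for every $b>\alpha$.
\end{lemma}
\pf
Let $\delta_j=L/(4j+4)$, $\lambda_0=1$ and $\lambda_{j+1}=e^{-\delta_j}\lambda_j$. Round $j\ge0$ starts at $(K\lambda_j,\lambda_j)$. It consists of a $D$-move to $K\lambda_{j+1}$ or $K^2\lambda_j$, followed by an $N$-move to $\lambda_{j+1}$ or $K\lambda_{j+1}$. Both succeed with probability
\[
\frac{K-e^{\delta_j}}{K-e^{-\delta_j}}=1-\alpha\delta_j+O(\delta_j^2).
\]
So round $j$ is reached with probability $\asymp\lambda_j^\alpha$, which tends to zero. A failure leaves $D/N\in\{1,e^L\}$, and both martingales are bounded on $[0,T/2]$. If round $j$ is reached, then $N_{T/2}\le K\lambda_j$. By \eqref{half}, $\PP(\Lambda_T\le K\lambda_j)\ge c\lambda_j^\alpha$ for all $j$.
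\eof

\begin{lemma}\label{tilt}
There is $c=c(L)>0$ such that, for every sufficiently small $\lambda>0$, some market in $\mathfrak M_L$ with the given $\sigma$ and $\Gamma$ satisfies
\[
\PP(\Lambda_T\le\lambda)\ge c\lambda^\alpha(\log(1/\lambda))^p.
\]
\end{lemma}
\pf
\textbf{Step 1:} A $D$-move that spends tradeoff.
Let $\gamma$ be large and $0<\delta\le1$. Suppose that a slot $[t_0,t_1]$ starts with $D=KN$ and $L_{t_0}=L-b>L/2$. Choose $\kappa>0$ with $\kappa^2(t_1-t_0)=\gamma^{-3/2}$. Define a Brownian motion $B$ on $[0,\gamma^{-3/2}]$ by $B_{\kappa^2(t-t_0)}=\kappa\mathbf e'(W_t-W_{t_0})$. Let $\tau$ be the first $s$ with $\gamma B_s-\gamma^2s/2=\delta$. The move succeeds if there is such an $s\le\gamma^{-3/2}$. Denote the probability of success by $P$.

Set $\phi=\kappa\mathbf e$ until the clock of $B$ reaches $\tau$, and $\phi=0$ in the rest of the slot. Let $dN=-N\phi'dW$, $M_t=\PP(\text{success}\,|\F_t)/P$, and
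\[
D_t=e^{L_t}N_t-(e^{L-b}-K)N_{t_0}^2\,\frac{M_t}{N_t}.
\]
Both $e^{L_t}N_t^2$ and $M$ are martingales. So $DN$ is a martingale, which means that $dD=-U'(\phi\,dt+dW)$ for some $U$. Since $M$ increases and $N$ decreases with the current value of $B$, we have $U\in\R_+\mathbf e$. The process $U$ is square integrable, because $M$ and $N_{t_0}/N$ are bounded. Also $V=0$.

On failure, the slot ends with $D/N=e^{L_{t_1}}$. On success, the tradeoff spent is $\tau$, the process $N$ is multiplied by $e^{-z}$, and $D/N$ ends at $K-\iota$, where
\begin{equation}\label{iota}
z=\frac\delta\gamma+\frac{\gamma+1}2\tau,\qquad
\iota=e^{L-b}(1-e^{-\tau})+(e^{L-b}-K)\Big(\frac{e^{2z}}P-1\Big)>0.
\end{equation}
By Girsanov's theorem, on $[0,\sqrt\gamma]$ the law of $\gamma^2\tau$ is $e^{-\delta}$ times the law of the passage time to $\delta$ of a Brownian motion with drift $1/2$. That passage time has mean $2\delta$. Each of its moments is $O(\delta)$, since its cumulants are proportional to $\delta$. Markov's inequality gives $-\log P=\delta+O(\delta/\gamma^2)$. With $\E^*$ denoting expectation given success, it also gives
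\begin{equation}\label{mom}
\begin{aligned}
\E^*\tau&=2\delta/\gamma^2+O(\delta/\gamma^3),&\qquad \E^*\tau^2&=O(\delta/\gamma^4),\\
\E^*z&=2\delta/\gamma+O(\delta/\gamma^2),& \E^*z^2&=O(\delta/\gamma^2).
\end{aligned}
\end{equation}
These constants are absolute.

\textbf{Step 2:} The rounds.
Let $\bar\gamma$ be a large constant depending on $L$, and let $k$ be a large integer. Put $\delta=1/k$ and $\gamma_j=\bar\gamma+(k^2-j)\delta$ for $1\le j\le k^2$. Round $j$ starts with $D=KN$ and spent tradeoff $b_j=\sum_{i<j}\tau_i$. If $b_j>L/8$, we make no more moves. Otherwise we make the move of Step 1 with $\gamma=\gamma_j$. If it succeeds, we follow it with an $N$-move to $D/K$ or $D$.

By \eqref{iota}, $\iota_j\le C(\delta+\bar\gamma^{-1/2})<(K-1)/2$, so the $N$-move is possible. It succeeds with probability
\[
Q_j=\frac{K(K-1-\iota_j)}{(K-1)(K-\iota_j)}.
\]
The tradeoff spent before $T/2$ is at most $L/8+\bar\gamma^{-3/2}\le L/4$. Thus $1\le D_{T/2}/N_{T/2}\le e^{L_{T/2}}$ in every case. There are finitely many slots, so $\phi$ is bounded.

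A successful round lowers $\log N$ by $d_j=z_j+\log(K/(K-\iota_j))$. Put
\[
r_j=\delta^2+\tau_j+z_j^2+\delta/\gamma_j^2+\delta b_j^2+z_jb_j.
\]
Expanding \eqref{iota}, we obtain
\begin{equation}\label{expand}
\begin{aligned}
\iota_j&=K(K-1)(\delta+2z_j)-K^2\delta b_j+O(r_j),\\
d_j&=(K-1)\delta+(2K-1)z_j-K\delta b_j+O(r_j),\\
-\log(P_jQ_j)&=2\delta+2z_j-\tfrac p2\delta b_j+O(r_j).
\end{aligned}
\end{equation}

\textbf{Step 3:} The probability that all rounds succeed.
Under a measure $\PP^*$, let the $\tau_j$ be independent, each with its law given success. Let $A\subseteq\{\sum_j\tau_j\le L/8\}$ be a Borel set of sequences. The probability that all rounds succeed and $(\tau_j)\in A$ equals $\E^*[\mathbf 1_A\prod_jP_jQ_j]$.

We have $\sum_j\delta/\gamma_j=\log k+O(1)$ and $\sum_{i\le j}\delta/\gamma_i^2\le C/\gamma_j$. By \eqref{mom}, $\E^*\sum_j\tau_j\le C/\bar\gamma$ with $C$ absolute. Fix $\bar\gamma$ so large that $\PP^*(\sum_j\tau_j>L/8)\le1/4$.

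Independence and \eqref{mom} give $\E^*b_j^2\le C/\gamma_j^2$ and $\E^*[z_jb_j]\le C\delta/\gamma_j^2$. Hence $\E^*\sum_jr_j\le C$. They also show that each of the sums
\[
\sum_jz_j\qquad\text{and}\qquad\sum_j\delta b_j=\sum_j(\gamma_j-\bar\gamma)\tau_j
\]
has mean $2\log k+O(1)$ and bounded variance. So we can choose $A$ with $\PP^*(A)\ge1/2$ on which both sums equal $2\log k+O(1)$ and $\sum_jr_j=O(1)$. On $A$, \eqref{expand} yields
\begin{align*}
\sum_jd_j&=(K-1)(k+2\log k)+O(1),\\
-\sum_j\log(P_jQ_j)&=2(k+2\log k)-p\log k+O(1).
\end{align*}
Let $\lambda_k=C\exp(-(K-1)(k+2\log k))$ with $C$ large. Since $\alpha(K-1)=2$, \eqref{half} gives $\PP(\Lambda_T\le\lambda_k)\ge c\lambda_k^\alpha k^p$. Finally, $k\asymp\log(1/\lambda_k)$ and $\lambda_{k+1}\asymp\lambda_k$, so every small $\lambda$ is covered.
\eof

\section{Comparison of the MMV and the MV problems}\label{comp}

If $m=n$ and $\Gamma=\R^m$, every $H$ is replicable and $\G(H)=0$. In all other markets, small values of $\Lambda_T$ produce a gap. We use the convention $1/\infty=0$.

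\begin{lemma}\label{lower}
Suppose that $m<n$ or $\Gamma\ne\R^m$. If $\PP(\Lambda_T\le\lambda)\ge P>0$, then for $2<q\le\infty$,
\[
\G_q(2\lambda P^{1/q})\ge\lambda^2P/4.
\]
\end{lemma}
\pf
There is a predictable unit vector $\mathbf f_t\in\C_t^\circ$. If $m<n$, take it in the kernel of $\sigma_t$. Otherwise take it proportional to $\sigma_t^{-1}v$, where $v\neq0$ is in the polar cone of $\Gamma$.

Choose $A\subseteq\{\Lambda_T\le\lambda\}$ with $\PP(A)=P$. For $t_0<T$, let
\[
\xi=2\lambda\PP(A|\F_{t_0}),\qquad \zeta=\mathrm{sign}\int_{t_0}^T\mathbf f'dW,\qquad H=-\xi\zeta.
\]
Then $\|H\|_q\le2\lambda P^{1/q}$, and $\zeta$ is a symmetric sign independent of $\F_{t_0}$. We can write $-H=\int_{t_0}^TV'dW$ with $V\in\R_+\mathbf f$. Let $N^1$ vanish on $[0,t_0]$ and then solve $dN^1=(V-N^1\phi)'dW$. As $\phi$ and $H$ are bounded, $\|N_T^1+H\|_2\to0$ when $t_0\uparrow T$.

Let $G=D_0^0-D^0$ be the optimal gain without background risk, and put $X=G_T+H$. Then $N_X=\Lambda_T-H$. Using the dual process $\Lambda+N^1$ in \eqref{square}, we find
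\begin{align*}
\sup_\pi\MV(G_T^\pi+H)&\le\MV(X)+\tfrac12\|N^1_T+H\|_2^2-\E[N_T^1(G_T-G_{t_0})]\\
&=\MV(X)+o(1).
\end{align*}
On the other hand, \eqref{neg} gives
\[
\MMV(X)-\MV(X)\ge\tfrac12\E\big[((\Lambda_T+\xi\zeta)^-)^2\big]=\tfrac14\E\big[((\xi-\Lambda_{t_0})^+)^2\big]+o(1).
\]
The right side tends to $\frac14\E[(2\lambda-\Lambda_T)^2;A]\ge\lambda^2P/4$.
\eof

\medskip
We can now prove the main result.

\begin{theorem}\label{main}
Let $L,\theta>0$ and $2<q\le\infty$. Define $s$ by $1-2/s=(1-2/q)e^{-L/2}$. For all sufficiently small $\eps>0$,
\[
\sup_{\mathfrak M_L}\G_q(\eps)\asymp\big[\eps\,(\log(1/\eps))^{1-2/q}\big]^s,
\]
with constants depending only on $L$, $q$ and $\theta$. The same holds if the supremum is taken only over $\mu$, for any fixed constant $\sigma$ and cone $\Gamma$ such that $\sigma'\Gamma$ is neither $\{0\}$ nor $\R^n$.
\end{theorem}
\pf
Write $P_\lambda=\lambda^\alpha(\log(1/\lambda))^p$. Let $\|H\|_q\le\eps$, let $(D,N)$ be the pair of Lemma \ref{exist}, and take $K\eps<\lambda<1/4$. Let $\tau$ be the first time that $N_t=\lambda$ or $\nu_t=\lambda/K$, with $\tau=\infty$ if there is none. By Lemma \ref{sector}, the hypotheses of Corollary \ref{hit} hold up to $\tau\wedge T$. From \eqref{gapbound}, that corollary and Doob's inequality,
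\[
\G(H)\le\tfrac12\E[\nu_\tau^2;\tau\le T]\le\lambda^2\PP(\tau\le T)\le C\lambda^2\big(P_\lambda+(\eps/\lambda)^q\big).
\]
For $q=\infty$ the last term is absent, and we take $\lambda=2K\eps$. For $q<\infty$ we choose a small $\lambda$ with $\eps=\lambda P_\lambda^{1/q}$. In both cases $\G(H)\le C\lambda^2P_\lambda$.

Conversely, Lemmas \ref{tilt} and \ref{lower} give a market with $\G_q(\eps)\ge c\lambda^2P_\lambda/4$, where $\eps=2\lambda(cP_\lambda)^{1/q}$.

In both bounds $\eps\asymp\lambda P_\lambda^{1/q}$. Hence
\[
\lambda^2P_\lambda\asymp\eps^{qp/(q+\alpha)}(\log(1/\eps))^{p(q-2)/(q+\alpha)},
\]
where both exponents are read as $p$ when $q=\infty$. Since $\alpha/p=e^{-L/2}$, they equal $s$ and $s(1-2/q)$.
\eof

\medskip
For a single market, we use an inequality whose constant does not depend on the market.

\begin{theorem}\label{weighted}
For every $s\ge2$ there is a constant $C_s$, depending only on $s$, such that in every market of Section \ref{fm} and for every $H\in L^2$,
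\[
\G(H)\le C_s\,\theta^{s-1}\,\E\big[|H|^s\Lambda_T^{2-s}\big].
\]
\end{theorem}
\pf
Let $d\Q/d\PP=\Lambda_T^2/Y_0$, with density process $Y\Lambda^2/Y_0$. For the pair of Lemma \ref{exist}, put
\[
\bar D=\frac D{Y\Lambda},\qquad \bar N=\frac N\Lambda,\qquad h=\frac H{\Lambda_T},\qquad
\bar\nu_t=\frac{\nu_t}{\sqrt{Y_t}\Lambda_t}=(\E_t^\Q h^2)^{1/2}.
\]
We must show that $\G(H)\le C_sY_0\E^\Q|h|^s$. If $\bar\nu_0\ge1/8$, this follows from $\G(H)\le\frac12Y_0\bar\nu_0^2$ and Jensen's inequality.

Otherwise, let $\tau$ be the first time that $\bar\nu=1/8$ or $|\bar N-1|=1/2$, with $\tau=\infty$ if there is none. Stop all processes at $\tau\wedge T$. By Lemma \ref{sector}, $|\bar D-\bar N|\le\bar\nu\le1/8$, so $\bar D,\bar N\ge3/8$.

By \eqref{mart}, $\bar D$ and $\bar N$ are $\Q$-submartingales, and their product is a $\Q$-martingale. Let $A^1$ and $A^2$ be their increasing parts. Then
\[
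d\langle\bar D,\bar N\rangle=-\bar N\,dA^1-\bar D\,dA^2\le-\tfrac38\,d(A^1+A^2).
\]
The finite variation part of $d(\bar D-\bar N)^2$ is therefore at least
\[
-\tfrac14\,d(A^1+A^2)+d\langle\bar N\rangle+\tfrac34\,d(A^1+A^2).
\]
So $I=\langle\bar N\rangle+A^2/2$ satisfies $\E^\Q[I_T-I_\iota|\F_\iota]\le\E^\Q[h^2|\F_\iota]$ for all stopping times $\iota\le T$. For a continuous adapted increasing process starting at zero, the Garsia--Neveu lemma \cite[Chapter VI]{DM} turns such a bound into
\[
\E^\Q I_T^{s/2}\le(s/2)^{s/2}\,\E^\Q|h|^s.
\]
Apply the Burkholder--Davis--Gundy inequality to the martingale part of $\bar N$, Markov's inequality to $A^2$, and Doob's inequality to $\bar\nu$. This gives $\Q(\tau\le T)\le C_s\E^\Q|h|^s$. Finally, by \eqref{gapbound},
\[
\G(H)\le\tfrac12Y_0\E^\Q[\bar\nu_\tau^2;\tau\le T]\le Y_0\Q(\tau\le T).
\]
\eof

\begin{theorem}\label{fixed}
Fix a market of Section \ref{fm} with $m<n$ or $\Gamma\ne\R^m$, and let $2<q\le\infty$. Put
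\[
\alpha_*=\sup\{b\ge0:\E\Lambda_T^{-b}<\infty\},\qquad
s_*=\sup\{s:\G_q(\eps)=O(\eps^s)\text{ as }\eps\downarrow0\}.
\]
Then
\[
1-\frac2{s_*}=\Big(1-\frac2q\Big)\Big(1-\frac2{\alpha_*+2}\Big).
\]
Over such markets in $\mathfrak M_L$, the range of $\alpha_*$ is exactly $[\alpha(L),\infty]$. With deterministic coefficients, $\alpha_*=\infty$ and $s_*=q$.
\end{theorem}
\pf
By \eqref{small}, $\alpha_*\ge\alpha(L)$. Lemma \ref{stair}, applied with each $L'\in(0,L]$, gives every finite value in the stated range. With deterministic coefficients, let $u$ be the projection of $\phi$ onto $\C$. Then $N=\mathcal E(-\int u'dW)$ and $D_t=N_t\exp(\int_t^T|u|^2ds)$ form a conjugate pair. So $\Lambda_T$ is lognormal or constant, and $\alpha_*=\infty$.

For $b>0$, let $s(b)=(b+2)/(1+b/q)$, so that $1-2/s(b)=(1-2/q)(1-2/(b+2))$. If $b<\alpha_*$ and $s=s(b)$, H\"older's inequality gives
\[
\E[|H|^s\Lambda_T^{2-s}]\le\|H\|_q^s\,(\E\Lambda_T^{-b})^{1-s/q}.
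\]
Thus $s_*\ge s(b)$ by Theorem \ref{weighted}.

If $b>\alpha_*$, then $\PP(\Lambda_T\le\lambda)\ge\lambda^b$ along a sequence $\lambda\downarrow0$. Lemma \ref{lower} gives $\G_q(2\lambda^{1+b/q})\ge\lambda^{b+2}/4$ along it, so $s_*\le s(b)$. For $q<\infty$, the same lemma with $\lambda=1$ and $P\downarrow0$ gives $s_*\le q$. This covers the case $\alpha_*=\infty$.
\eof

\medskip
Lastly, add a bounded predictable process $r$ to the deterministic interest rate, keep the excess returns unchanged, and take no background risk. After discounting the portfolios, the attainable terminal wealths are $B(x+G_T^\pi)$, $\pi\in\Pi$, where $B=\exp(\int_0^Tr\,dt)$. Let $\G^{\rm rate}(\eps)$ be the supremum of the difference between the MMV and MV optimal values over all $r$ with $\int_0^T|r|dt\le\eps$ a.s.

\begin{theorem}\label{rate}
Let $L,\theta>0$ and $x\ge0$. For all sufficiently small $\eps>0$,
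\[
\sup_{\mathfrak M_L}\G^{\rm rate}(\eps)\asymp\big(\eps\log(1/\eps)\big)^{p(L)},
\]
with constants depending only on $L$, $\theta$ and $x$.
\end{theorem}
\pf
\textbf{Step 1:} The upper bound.
Every attainable $X$ satisfies $\E[Z_TX/B]=x$, so $|\E X|\le C(1+\mathrm{Var}(X)^{1/2})$. As in Lemma \ref{exist}, there is an MV optimizer $X=B(x+G_T^\pi)$. Comparison with $\pi=0$ gives $\|X\|_2\le C$. The first-order condition says that
\[
D=1+\E X-x-G^\pi,\qquad N_t=\E_t[BN_X]
\]
form a conjugate pair. Here $N_0=1+O(\eps)$ and $D_T=N_T/B^2+(1+\E X)(1-1/B)$. Hence $H:=D_T-N_T$ satisfies $|H|\le C\eps(1+|N_T|)$. From $D_tN_t=\E_t[N_T^2+HN_T]$ we obtain, for small $\eps$,
\begin{equation}\label{rb}
D_0>0,\qquad(\E_tN_T^2)^{1/2}\le|D_tN_t|^{1/2}+\nu_t,\qquad\nu_t\le C\eps(1+|D_tN_t|^{1/2}).
\end{equation}

While $D,N\ge0$, \eqref{near} and \eqref{rb} give $|D-YN|\le C_1\eps(1+N)$ for a constant $C_1$. Put $\lambda=4C_1\eps$, and let $\tau$ be the first time that $N=\lambda$. By continuity, $D$ stays positive up to $\tau\wedge T$. The conjugate pair $(D/(1-C_1\eps),N)$ then satisfies the hypotheses of Corollary \ref{hit}, with $L+3C_1\eps$ in place of $L$. This changes $\alpha$ by $O(\eps)$ and lowers $p$, so
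\[
\PP(\tau\le T)\le C\eps^\alpha(\log(1/\eps))^p.
\]
Let $\tilde N$ be $N$ stopped at zero. By \eqref{rb} at time $\tau$,
\[
\|\tilde N_T-N_T\|_2^2\le\E[N_T^2;\tau\le T]\le C\eps^2\PP(\tau\le T).
\]
The density $N^\circ=(\tilde N_T/B)/\E[\tilde N_T/B]$ is nonnegative, and $\|N^\circ-N_X\|_2\le C\|\tilde N_T-N_T\|_2$. Also $\E[N^\circ BG_T^{\tilde\pi}]\le0$ on $\Pi$, with equality at $\pi$. By \eqref{square}, the gap is at most $\frac12\|N^\circ-N_X\|_2^2$. This proves the upper bound.

\textbf{Step 2:} The lower bound.
Take $n=2$, $m=1$, $\sigma=(1,0)$ and $\Gamma=\R$. On $[0,T/3]$, use the market of Lemma \ref{tilt} with $\lambda=\eps/32$, and set $\phi=0$ afterwards. Let $\zeta$ be the sign of the increment of $W_2$ over $[T/3,2T/3]$. Put $b=\eps/2$. Choose $r$, zero up to $2T/3$ and constant afterwards, such that $B=1+b\zeta$. Consider the attainable wealth
\[
X=B\big(x+\kappa(Y_0-\Lambda_T)\big),\qquad \kappa=\frac{1-b^2x}{1+b^2Y_0}\in[1/2,1].
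\]
A direct calculation gives
\[
N_X=(b^2-b\zeta)(x+\kappa Y_0)+\kappa B\Lambda_T,\qquad \E_{T/3}[BN_X]=(1+b^2)\kappa\Lambda_T.
\]
After $T/3$, the martingale $\E_t[BN_X]$ is driven by $W_2$ alone. It is therefore a dual process conjugate to $\kappa D^0$. So $X$ satisfies the first-order condition and is MV optimal. On $\{\zeta=1,\ \Lambda_T\le b/16\}$ we have $N_X\le-b/8$, because $x\ge0$ and $Y_0\ge1$. By \eqref{neg}, the gap is at least $c\eps^2\PP(\Lambda_T\le\eps/32)$, and Lemma \ref{tilt} completes the proof.
\eof

\section{Concluding remarks}\label{concl}

In Brownian markets with cone constraints and bounded tradeoff, we have found the exact worst-case order at which a small background risk separates the MMV and MV optimal values. Estimate \eqref{small} and Lemma \ref{tilt} also give, for these markets, a sharp quantitative form of the positivity of the variance-optimal density \cite{DS}. Three questions remain. (1) The markets that produce the logarithm depend on $\eps$. How much of that factor can a single market attain? (2) The gap bounds the loss of an MMV investor who holds the MV portfolio. Does this loss have the same worst-case order? (3) The constant in Theorem \ref{weighted} is independent of the coefficients. Does Theorem \ref{fixed} extend to unbounded coefficients, as in the Heston model?

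\begin{thebibliography}{99}
\bibitem{As} K. Astala, Area distortion of quasiconformal mappings, Acta Math., 173 (1994), pp. 37--60.
\bibitem{Bu} D. L. Burkholder, Boundary value problems and sharp inequalities for martingale transforms, Ann. Probab., 12 (1984), pp. 647--702.
\bibitem{Cerny} A. \v{C}ern\'y, Semimartingale theory of monotone mean-variance portfolio allocation, Math. Finance, 30 (2020), pp. 1168--1178.
\bibitem{CRS} A. \v{C}ern\'y, J. Ruf and M. Schweizer, Dynamically optimal portfolios for monotone mean-variance preferences, arXiv:2503.08272.
\bibitem{DMSSS} F. Delbaen, P. Monat, W. Schachermayer, M. Schweizer and C. Stricker, Weighted norm inequalities and hedging in incomplete markets, Finance Stoch., 1 (1997), pp. 181--227.
\bibitem{DS} F. Delbaen and W. Schachermayer, The variance-optimal martingale measure for continuous processes, Bernoulli, 2 (1996), pp. 81--105.
\bibitem{DM} C. Dellacherie and P.-A. Meyer, Probabilities and Potential B, North-Holland, 1982.
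\bibitem{DuS} J. Du and M. S. Strub, Monotone and classical mean-variance preferences coincide when asset prices are continuous, preprint, 2023.
\bibitem{Fa} D. Faraco, Milton's conjecture on the regularity of solutions to isotropic equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 20 (2003), pp. 889--909.
\bibitem{GLP} C. Gouri\'eroux, J. P. Laurent and H. Pham, Mean-variance hedging and num\'eraire, Math. Finance, 8 (1998), pp. 179--200.
\bibitem{HSX} Y. Hu, X. Shi and Z. Q. Xu, Constrained monotone mean-variance problem with random coefficients, arXiv:2212.14188.
\bibitem{KW} D. Kramkov and K. Weston, Muckenhoupt's $(A_p)$ condition and the existence of the optimal martingale measure, arXiv:1507.05865.
\bibitem{MMRT} F. Maccheroni, M. Marinacci, A. Rustichini and M. Taboga, Portfolio selection with monotone mean-variance preferences, Math. Finance, 19 (2009), pp. 487--521.
\bibitem{Ins} Optimal insurance with background risk under monotone mean-variance preferences, preprint, arXiv:2612.21517.
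\bibitem{SZ} Y. Shen and B. Zou, Cone-constrained monotone mean-variance portfolio selection under diffusion models, SIAM J. Financial Math., 13 (2022), pp. SC99--SC112.
\bibitem{SL} M. S. Strub and D. Li, A note on monotone mean-variance preferences for continuous processes, Oper. Res. Lett., 48 (2020), pp. 397--400.
\bibitem{TZ} J. Trybu{\l}a and D. Zawisza, Continuous-time portfolio choice under monotone mean-variance preferences---stochastic factor case, Math. Oper. Res., 44 (2019), pp. 966--987.
\end{thebibliography}
\end{document}
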